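\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[authoryear,round]{natbib}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}
\allowdisplaybreaks

\begin{document}
\title{The detection boundary for many short changes in the Hurst exponent and volatility of fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how many short changes a discretely observed fractional Brownian motion can hide. Among $n$ increments, $n^\beta$ separated episodes with lengths of order $n^{1-\gamma}$ are replaced by increments of independent fractional Brownian motions. Their positions and exact lengths are unknown. In each episode, the change of Hurst exponent and volatility carries information at least $r\log n$, where $r=0$ is allowed. For every Hurst exponent $H$ and $0<\beta<\gamma<1$, we find an explicit boundary $\beta^*$. All tests are asymptotically powerless if $\beta<\beta^*$. A single test, which needs no parameter values, is consistent if $\beta>\beta^*$, except in the void case $H=1/2$, $r=0$. The boundary agrees for all $r$ with the classical one of Ingster, Donoho and Jin if and only if $1/3\le H\le2/3$. Outside this range, the loss of memory at the endpoints of the episodes lowers the boundary for small $r$.

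\medskip
\noindent\emph{Keywords:} Change-point test, detection boundary, fractional Brownian motion, high-frequency data, Hurst exponent, sparse mixture

\noindent\emph{MSC 2020:} 60G22, 62M10, 62C20
\end{abstract}

\section{Introduction}\label{sec:1}

A fractional Brownian motion (fBm) $B^H$ with Hurst exponent $H\in(0,1)$ is a centered Gaussian process with $B_0^H=0$ and
\[\E\big[(B^H_t-B^H_s)^2\big]=|t-s|^{2H}\,.\]
Unless $H=1/2$, its past and its future are dependent on every time scale. We are given the increments $\xi_j=X_{j/n}-X_{(j-1)/n}$, $1\le j\le n$, of a process $X$ on $[0,1]$. As $n\to\infty$, we ask whether $X=\sigma B^H$ with a constant Hurst exponent and a constant volatility $\sigma>0$.

For constant parameters, local asymptotic normality is due to \citet{CGLL} and \citet{BF}. \citet{Bib} constructed cusum tests against one change. They detect changes of $H$ of larger order than $n^{-1/2}/\log n$, and changes of $\sigma$ of larger order than $n^{-1/2}$. That work names independent fBms as one way to join the pieces of the path, and points out that its results do not depend on this choice. Related tests are given by \citet{LLPS} and \citet{MW}, and estimators for finitely many changes by \citet{BK} and \citet{BG}. These works do not cover a large number of brief episodes, each of which is too weak to be seen alone.

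For means of independent Gaussian variables, the limit of detection for many weak signals is the boundary of \citet{Ing} and \citet{DJ}. It was extended to blocks by \citet{KW}, to correlated noise by \citet{HJ}, to unequal variances by \citet{CJJ} and to general independent mixtures by \citet{CW}. Local asymptotic normality suggests the same boundary for fBm. With $n^\beta$ episodes of duration $n^{-\gamma}$, each carrying information $r\log n$, the critical value of $\beta$ would be
\begin{equation}\label{idj}
\beta^{\circ}=\max_{1\le q\le2}\Big\{\gamma\Big(1-\frac1q\Big)-r(q-1)\Big\}=\begin{cases}\gamma/2-r\,,&r\le\gamma/4\,,\\ (\sqrt\gamma-\sqrt r)_+^2\,,&r>\gamma/4\,.\end{cases}
\end{equation}

We find the true boundary when the episodes are separated, have comparable lengths and are filled with independent fBms. Put
\begin{equation}\label{G}
\rho=|\cos\pi H|\,,\qquad \bar q=\min(2,1/\rho)\,,\qquad G(q)=\frac{\arcsin^2(q\rho)}{2\pi^2}\,,\qquad \Lambda(q)=G(q)-qG(1)\,.
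\end{equation}
Theorem \ref{thm} shows that, unless $(H,r)=(1/2,0)$, the boundary is
\begin{equation}\label{bstar}
\beta^*=\max_{1\le q\le\bar q}\Big\{\gamma\Big(1-\frac1q\Big)-r(q-1)-\frac{2(1-\gamma)}{q}\big(\Lambda(q)-q+1\big)_+\Big\}\,.
\end{equation}
It differs from \eqref{idj} in two ways. First, cutting the memory inflates the variance of some linear statistics by a factor of up to $1/(1-\rho)$. This factor exceeds $2$, the critical value in \citet{CJJ}, exactly when $H\notin[1/3,2/3]$. Second, each endpoint of an episode leaves a trace on all finer scales. The last term in \eqref{bstar} weighs this evidence against the cost of searching for the endpoint. Thus the way in which the pieces are joined, which is immaterial for the cusum tests, enters the exponent of the detection boundary.

Our proofs write the log-likelihood ratio in terms of a difference of two projections. They use an idea of \citet{HS} and estimates related to those of \citet{NS} on the dependence of fBm over disjoint intervals. Logarithmic trace asymptotics for differences of projections appear in scattering theory, see \citet{FP}. The competition between logarithmic information and an unknown location goes back to \citet{DM}, and the condition $\Lambda(q)<q-1$ is analogous to the moment criterion of \citet{KP} for cascades. The main difficulties here are that neither scales nor distant episodes are independent, and that the likelihood ratios need not be square integrable.

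\section{The likelihood ratio of one episode}\label{sec:2}

Put $d=H-1/2$, so that $\rho=|\sin\pi d|$. We parametrize by $\vartheta=(H,\log(\sigma n^{-H}))$. With respect to $d\lambda/2\pi$ on $(-\pi,\pi]$, the increments of $\sigma B^H$ have the spectral density $f_\vartheta=e^{2\vartheta_2}f$, where
\[f(\lambda)=2\sin(\pi H)\Gamma(2H+1)(1-\cos\lambda)\sum_{j\in\Z}|\lambda+2\pi j|^{-2H-1}\,.\]
This formula shows that $f=|1-e^{i\lambda}|^{-2d}g$ with $g$ positive and Lipschitz. Away from zero, $f$ is smooth on the circle, with
\begin{equation}\label{symbol}
\big|(f^{\pm1})^{(p)}(\lambda)\big|\le C_p|\lambda|^{\mp2d-p}\,,\qquad |\partial_H^p\log f(\lambda)|\le C_p(1+|\log|\lambda||)^p\quad(p\ge1)\,.
\end{equation}
We write $\nabla\log f=(\partial_H\log f,2)^\top$ and $\mathcal I=\frac1{4\pi}\int\nabla\log f\,(\nabla\log f)^\top d\lambda$ for the positive definite Fisher information matrix. Constants are uniform for $H$ in compact subsets of $(0,1)$. In asymptotic statements $H$ may depend on $n$, as long as it converges in $(0,1)$.

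In this section, $(\xi_j)_{j\in\Z}$ is the two-sided stationary sequence with $\vartheta_2=0$, and intervals are sets of integers. Let $e_j(\lambda)=e^{ij\lambda}$. We realize $\xi_j=W(\sqrt f e_j)$, where $W$ is isonormal on the functions in $L^2(d\lambda/2\pi)$ with $h(-\lambda)=\overline{h(\lambda)}$. All our operators preserve this real subspace, so we may compute in the complex space. Functions act by multiplication. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For a self-adjoint Hilbert--Schmidt operator $T$ with eigenvalues $t_i$ and orthonormal eigenvectors $v_i$, set
\begin{equation}\label{psi}
Q(T)=\frac12\sum_it_i\big(W(v_i)^2-1\big)\,,\qquad\Psi(T)=\log\E e^{Q(T)}=\sum_{p\ge2}\frac{\tr T^p}{2p}\quad\text{if }\|T\|<1\,.
\end{equation}

For $A\subset\Z$, let $\Pi_A$ and $\Pi_A'$ be the orthogonal projections onto the closed spans of $\{\sqrt fe_j:j\in A\}$ and $\{e_j/\sqrt f:j\in A\}$. Then $\Pi_A\Pi'_{A'}=0$ for disjoint sets. The outer function with modulus $\sqrt f$ is $\sqrt fu$, where
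\[u=e^{i\omega}\,,\qquad\omega(\lambda)=\tfrac d2(\pi\sgn\lambda-\lambda)+\omega_0(\lambda)\,.\]
Here $\omega_0$ is the conjugate function of $\frac12\log g$, which is H\"older continuous of every order below one. Let $P_\theta$ project onto the span of $\{e_j:j>\theta\}$. Beurling's theorem gives
\begin{equation}\label{half}
\Pi_{>\theta}=\bar uP_\theta u=\Id-\Pi'_{\le\theta}\,,\qquad\Pi'_{>\theta}=uP_\theta\bar u=\Id-\Pi_{\le\theta}\,.
\end{equation}
For a finite interval $I$, uniqueness of Fourier coefficients likewise gives $\Pi_I+\Pi'_{I^c}=\Pi_I'+\Pi_{I^c}=\Id$. For intervals and half-lines, we define
\[M_I=\Pi_I'-\Pi_I=\Pi'_{I^c}-\Pi_{I^c}=\Id-\Pi_I-\Pi_{I^c}\,,\qquad M_\theta=M_{(\theta,\infty)}\,.\]

Now replace $\xi_I=(\xi_j)_{j\in I}$ by independent increments with parameter $\vartheta+\delta$. The likelihood ratio is the new density of $\xi_I$, divided by the old conditional density of $\xi_I$ given $\xi_{I^c}$. The residuals in this conditioning span the range of $\Pi_I'$. Hence the likelihood ratio is
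\begin{equation}\label{LR}
L_I=\exp\big(Q(M_I+E_I)-\Psi(M_I+E_I)\big)\,,\qquad E_I=\Pi_I-\big(\Pi_I(f_{\vartheta+\delta}/f_\vartheta)\Pi_I\big)^{-1},
\end{equation}
where the inverse is taken on the range of $\Pi_I$. The operator $M_I$ describes the loss of memory and $E_I$ the change of parameters.

\begin{lem}\label{lem:norm}
For every interval or half-line $I$, we have $\|\Pi_I\Pi_{I^c}\|\le\rho$ and $\|M_I\|\le\rho$.
\end{lem}

\begin{proof}
For real $\varphi\in C_c^\infty(\R)$ and $\hat\varphi(\lambda)=\int e^{i\lambda x}\varphi(x)dx$,
\[\Var\int\varphi\,dB^H=-\frac12\iint\varphi'(x)\varphi'(y)|x-y|^{2H}dx\,dy=c_H\int_\R|\hat\varphi(\lambda)|^2|\lambda|^{-2d}d\lambda\,.\]
Let $\varphi$ be supported to the right of $\psi$. Then $\hat\varphi(\lambda)\hat\psi(-\lambda)$ is analytic and decays rapidly in the upper half-plane. Its integral against $(-i\lambda)^{-2d}=|\lambda|^{-2d}e^{i\pi d\sgn\lambda}$ therefore vanishes. Subtract $c_H\cos\pi d$ times this integral from the covariance of $\int\varphi\,dB^H$ and $\int\psi\,dB^H$. Since $|1-\cos(\pi d)e^{\pm i\pi d}|=\rho$, Cauchy--Schwarz bounds their correlation by $\rho$.

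On $C_c^\infty(\R\setminus\{0\})$, the map $\varphi\mapsto|x|^{-2H}\varphi(-1/x)$ preserves the variance. For $H>1/2$, this is a substitution in $H(2H-1)\iint\varphi(x)\varphi(y)|x-y|^{2H-2}dx\,dy$. It extends to all $H$ because both variances are analytic in $H$. The map sends functions supported inside and outside $[0,b]$ to functions supported on opposite sides of $-1/b$. So the bound $\rho$ also holds between an interval and its complement. Approximating increments by smooth integrals gives the first claim.

Let $p,p'$ be any projections with $\|pp'\|\le\rho$. Then $p+p'=\Sigma\Sigma^*$, where $\Sigma(x,y)=x+y$ on the direct sum of their ranges, and $\|\Sigma^*\Sigma-\Id\|\le\rho$. Consequently, the sum of the ranges is closed, and
\begin{equation}\label{two}
1-\rho\le p+p'\le1+\rho\quad\text{on the sum of the ranges.}
\end{equation}
For $\Pi_I$ and $\Pi_{I^c}$ this sum is the whole space, which gives the second claim.
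\end{proof}

The next lemma collects estimates for finite intervals. The order of decay in (b) agrees with \citet{NS}. The limit in (c) is Whittle's formula, compare \citet{CGLL}.

\begin{lem}\label{lem:int}
Let $I$ be an interval of length $\ell$.
\begin{enumerate}
\item[(a)] For every function $h$, $\|h\Pi_I\|_2^2+\|h\Pi_I'\|_2^2\le C\ell\int|h(\lambda)|^2\big(1+(\ell|\lambda|)^{-2|d|}\big)d\lambda$.
\item[(b)] If $I'$ has length $\ell$ and distance $D\ge2\ell$ from $I$, then
\[\|\Pi_I\Pi_{I'}\|_1\le C(D/\ell)^{2d-1}\,,\qquad\|\Pi'_I\Pi'_{I'}\|_1\le C(D/\ell)^{-2d-1}\,.\]
\item[(c)] Put $D_I(\delta)=\Pi_I(\delta^\top\nabla\log f)\Pi_I$. If $n^c\le\ell\le n$ for some $c>0$ and $\ell|\delta|^2=O(\log n)$, then
\begin{gather*}
\|D_I(\delta)\|\le C|\delta|\log n\to0\,,\qquad\|E_I-D_I(\delta)\|_2\le C\sqrt\ell\,|\delta|^2\log n\to0\,,\\
\tr D_I(\delta)D_I(\delta')=2\ell\,\delta^\top\mathcal I\delta'+o(\ell|\delta||\delta'|)\quad\text{for all }\delta'\,.
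\end{gather*}
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $K_I(\lambda)$ be the supremum of $|\varphi(\lambda)|^2$ over $\varphi$ in the span of $\{e_j:j\in I\}$ with $\|\sqrt f\varphi\|\le1$. Then $\|h\Pi_I\|_2^2=\int|h|^2K_If\,d\lambda/2\pi$. Reproducing $\varphi$ with the Dirichlet kernel and applying Cauchy--Schwarz gives
\begin{equation}\label{chris}
K_I(\lambda)\le\int\Big|\sum_{j\in I}e_j(\lambda-\mu)\Big|^2\frac{d\mu}{2\pi f(\mu)}\le C\ell\,(|\lambda|+1/\ell)^{2d}\,.
\end{equation}
The same holds with $1/f$ and $-d$ in place of $f$ and $d$.

(b) By \eqref{symbol} and integration by parts on dyadic frequency bands, the $p$-th differences of the Fourier coefficients of $f$ at lag $j$ are $O(|j|^{2d-1-p})$. Only the lags between $I$ and $I'$ matter for $\Pi_I\Pi_{I'}$. Multiply the coefficients by a smooth cutoff on scale $\ell$, which equals one on these lags and vanishes at distance $\ell$ from them. By two summations by parts, the resulting function $f^\sharp$ satisfies $|f^\sharp(\lambda)|\le C\ell D^{2d-1}(1+\ell|\lambda|)^{-2}$. The operator $\Pi_I\Pi_{I'}$ is the integral of $f^\sharp(\lambda)$ times rank-one operators of norm $K_I(\lambda)$. Now apply \eqref{chris}. The proof for $1/f$ is the same.

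(c) For the first bound, use \eqref{symbol} on $|\lambda|>1/\ell$ and (a) on $|\lambda|\le1/\ell$. Next,
\[\big|f_{\vartheta+\delta}/f_\vartheta-1-\delta^\top\nabla\log f\big|\le C|\delta|^2(1+\log^2|\lambda|)|\lambda|^{-2|\delta|}\,.\]
By (a), this remainder contributes $O(\sqrt\ell|\delta|^2)$ in Hilbert--Schmidt norm, and $\|D_I(\delta)\|_2\le C\sqrt\ell|\delta|$. A Neumann series in \eqref{LR} gives the second bound.

The function $K_If/\ell$ has mean one and is at most $C(1+|\lambda|^{-2|d|})$. By \eqref{chris} and Fej\'er's theorem, its upper limit is at most one for $\lambda\ne0$. It thus tends to one in measure, and $\|h\Pi_I\|_2^2/\ell\to\int h^2d\lambda/2\pi$ for every fixed linear combination $h$ of the components of $\nabla\log f$. The operator $(\Id-\Pi_I)e_j\Pi_I$ has rank at most $|j|$. Approximating $h$ by trigonometric polynomials and using (a), we get $\|(\Id-\Pi_I)h\Pi_I\|_2^2=o(\ell)$. Polarization finishes the proof.
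\end{proof}

We now show that $M_I$ splits into contributions of the two endpoints. Write $\chi_y=\1_{\{|\lambda|>y\}}$, and $\1_{s,t}=\1_{\{1/t<|\lambda|\le1/s\}}$ for $1\le s\le t\le n$. Let $B_\theta$ be the integral operator with the kernel
\[-\frac{\sin\pi d}{\pi}\,\frac{e^{i\theta(\lambda-\mu)}}{|\lambda|+|\mu|}\,\1_{\{\lambda\mu<0\}}\]
with respect to $d\mu$, and put $B_\theta(s,t)=\1_{s,t}B_\theta\1_{s,t}$. Remove the phase, separate even and odd functions, and pass to the variable $x=\log|\lambda|$. This makes $B_\theta(s,t)$ unitarily equivalent to
\begin{equation}\label{carleman}
\rho\,\mathcal C\oplus(-\rho\,\mathcal C)\quad\text{compressed to an interval of length }\log(t/s)\,,
\end{equation}
where $\mathcal C$ is convolution with $1/(2\pi\cosh(x/2))$. The Fourier multiplier of $\mathcal C$ is $1/\cosh\pi z>0$. In particular, $\|B_\theta(s,t)\|\le\rho$ and $\|B_\theta(s,t)\|_1\le\log n$. We write $T\simeq T'$ if $\|T-T'\|_2=o(\sqrt{\log n})$.

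\begin{lem}\label{lem:ends}
\begin{enumerate}
\item[(a)] Let $D=\theta'-\theta\ge1$ and $Dy\ge c>0$. Each of the operators $A=M_\theta M_{\theta'}$, $M_{\theta'}M_\theta$ and $M_{(\theta,\theta']}-M_\theta-M_{\theta'}$ satisfies $\|A\chi_y\|_2^2\le C(Dy)^{-1/2}$.
\item[(b)] For $y<y'$, $\|M_\theta(\chi_y-\chi_{y'})\|_2^2\le C(1+\log(y'/y))$. Moreover,
\[M_\theta\1_{s,t}\simeq\1_{s,t}M_\theta\simeq B_\theta(s,t)\,,\qquad B_\theta(1,t)\simeq B_\theta(1,s)+B_\theta(s,t)\,,\]
and $B_\theta(s,t)\simeq B_{\theta'}(s,t)$ if $|\theta-\theta'|=O(s)$.
\item[(c)] If $b-a$ is of exact order $k\le n$, then $M_{(a,b]}\simeq B_a(1,k)+B_b(1,k)$. For $J=(a-k,b+k]$, $\theta\in\{a,b\}$ and $s\le k$, we have $\Pi_JB_\theta(s,k)\Pi_J\simeq B_\theta(s,k)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We first prove the bound for
\begin{equation}\label{four}
\Pi_{\le\theta}\Pi_{>\theta'}\,,\quad\Pi'_{\le\theta}\Pi'_{>\theta'}\quad\text{and their adjoints.}
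\end{equation}
By \eqref{half}, and since $u$ commutes with $\chi_y$,
\[\|\Pi_{\le\theta}\Pi_{>\theta'}\chi_y\|_2^2=\sum_{l\le\theta}\Big\|\chi_y\sum_{j>\theta'}c_{j-l}e_j\Big\|^2,\]
where $c_j$ are the Fourier coefficients of $u^2$. This function is a multiple of the sawtooth plus a function which is H\"older of every order below one. So $c_j=\mathrm{const}/j+c_j'$ with $\sum|j|^{3/2}|c_j'|^2<\infty$. The $c_j'$ contribute $O(D^{-1/2})$. By Abel summation, $|\sum_{j>\theta'}e_j(\lambda)/(j-l)|\le C/((\theta'-l)|\lambda|)$, so the sawtooth contributes $O(1/(Dy))$. As we may assume $y\le\pi$, the bound follows. The other three operators in \eqref{four} are treated in the same way.

The claim for the products follows from $M_\theta M_{\theta'}=\Pi_{\le\theta}\Pi_{>\theta'}+\Pi'_{\le\theta}\Pi'_{>\theta'}$. Both pairs $p,p'$ in \eqref{four} satisfy $\|pp'\|\le\rho$, by Lemma \ref{lem:norm} and $\Pi'_{\le\theta}\Pi'_{>\theta}=\Pi'_{\le\theta}M_\theta$. The projection onto the sum of their ranges is
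\begin{equation}\label{pinv}
(p+p')^+(p+p')=p+p'-(p+p')^+(pp'+p'p)\,,
\end{equation}
and the pseudo-inverse has norm at most $1/(1-\rho)$ by \eqref{two}. Apply this to both terms of $M_I=\Pi'_{I^c}-\Pi_{I^c}$, where $I=(\theta,\theta']$.

(b) By \eqref{half}, the kernel of $M_\theta$ with respect to $d\mu$ is
\[-e^{i(\theta+1/2)(\lambda-\mu)}\,\frac{\sin(\omega(\lambda)-\omega(\mu))}{2\pi\sin((\lambda-\mu)/2)}\,.\]
The function $\omega$ jumps by $\pi d$ at zero and is otherwise H\"older of order $3/4$ on the circle. Hence $\|M_\theta-B_\theta\|_2\le C$. The first bound and the two displayed relations now follow from the exponential decay of the kernel of $\mathcal C$. The kernel of $B_\theta(s,t)-B_{\theta'}(s,t)$ is $O(|\theta-\theta'|)$ on a set of area at most $4/s^2$, which gives the last relation.

(c) Lemma \ref{lem:int}(a) gives $\|M_{(a,b]}(1-\chi_{1/k})\|_2\le C$. Parts (a) and (b) apply to $M_{(a,b]}\chi_{1/k}$ and yield the first claim. For the second, $\Id-\Pi_J$ is the projection \eqref{pinv} for $p=\Pi'_{\le a-k}$ and $p'=\Pi'_{>b+k}$. The products $pM_\theta=p\Pi'_{>\theta}$ and $p'M_\theta=p'\Pi'_{\le\theta}$ have the form \eqref{four}. Therefore $\|(\Id-\Pi_J)M_\theta\chi_{1/k}\|_2\le C$, and we conclude by (b).
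\end{proof}

The following result evaluates the Gaussian integrals in both halves of the proof of the theorem.

\begin{prop}\label{prop:szego}
Let $T=T_n$ be self-adjoint with $\limsup\|T\|<1$ and
\[T\simeq\sum_{i=1}^mc_iB_{\theta_i}(s_i,t_i)+E\,.\]
Here $m$ and the $c_i$ are fixed with $|c_i|\rho<1$, and $E$ is self-adjoint with $\|E\|\to0$ and $\|E\|_2^2=O(\log n)$. For each $i\ne j$, assume that $\1_{s_i,t_i}\1_{s_j,t_j}=0$, or that $1+|\theta_i-\theta_j|\ge c\min(t_i,t_j)$ for a constant $c>0$. Then
\[\Psi(T)=\sum_{i=1}^mG(c_i)\log(t_i/s_i)+\frac14\|E\|_2^2+o(\log n)\,.\]
\end{prop}

\begin{proof}
Write $B_i=B_{\theta_i}(s_i,t_i)$. Clearly $\|B_iE\|_1=o(\log n)$. For $i\ne j$, Lemma \ref{lem:ends}(a),(b) gives $B_iB_j\simeq0$. At most $\epsilon^{-1}\log n$ eigenvalues of $B_i$ exceed $\epsilon$ in modulus. Splitting $B_i$ accordingly,
\[\|B_iB_j\|_1\le(\epsilon^{-1}\log n)^{1/2}\|B_iB_j\|_2+\epsilon\log n\,.\]
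Thus $\|B_iB_j\|_1=o(\log n)$. For each fixed $p\ge2$, it follows that
\[\tr T^p=\sum_ic_i^p\tr B_i^p+\tr E^p+o(\log n)\,,\]
and $\tr E^p=o(\log n)$ if $p\ge3$. By \eqref{carleman} and the exponential decay of the kernel,
\[\tr B_i^p=\log(t_i/s_i)\,\frac{\rho^p+(-\rho)^p}{2\pi}\int_\R\frac{dz}{\cosh^p\pi z}+O(1)\,.\]
Since $|\tr T^p|\le C\|T\|^{p-2}\log n$, we may sum these expansions in \eqref{psi}. It remains to check that, for $|x|<\pi/2$,
\[-\frac1{4\pi}\int_\R\log\Big(1-\frac{\sin^2x}{\cosh^2\pi z}\Big)dz=\frac{x^2}{2\pi^2}\,.\]
To see this, differentiate in $x$ and use $\int_\R(\cosh z+\cos2x)^{-1}dz=4x/\sin2x$.
\end{proof}

The proposition holds along arbitrary sequences. Its remainder is therefore uniform over the families of intervals used below.

\section{The detection boundary}\label{sec:3}

Fix $0<\beta<\gamma<1$, $r\ge0$ and integers $k=n^{1-\gamma+o(1)}$, $N=n^{\beta+o(1)}$. Fix also a compact interval $\mathcal K\subset(0,1)$ with $H$ in its interior. We test
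\[
\begin{aligned}
\mathsf H_0:\ &\text{all $\xi_j$ are the increments of $\sigma B^H$}\qquad\text{vs.}\\
\mathsf H_1:\ &\text{on each of $N$ episodes $I_i$, they are replaced by those of $\tilde\sigma_iB_i^{\tilde H_i}$}\,.
\end{aligned}
\]
Under $\mathsf H_1$, the $N+1$ fBms are independent, and all increments outside the episodes still come from the one process $\sigma B^H$. The episodes $I_i=(a_i,b_i]$ have integer endpoints and lengths in $[k,2k]$. They are at distance at least $k$ from each other and from $0$ and $n$. The parameters $\tilde H_i\in\mathcal K$ and $\tilde\sigma_i>0$ satisfy
\begin{equation}\label{energy}
\tfrac12|I_i|\,\delta_i^\top\mathcal I\delta_i\ge r\log n\,,\qquad\delta_i=\big(\tilde H_i-H,\ \log(\tilde\sigma_i/\sigma)-(\tilde H_i-H)\log n\big)^\top.
\end{equation}
For small changes, the left-hand side is the leading term of the Kullback--Leibler divergence within the episode. It equals $|I_i|\log^2(\tilde\sigma_i/\sigma)$ if only the volatility changes. It is equivalent to $|I_i|(\tilde H_i-H)^2\log^2n$ if only the Hurst exponent changes. The risk of a critical region $C_n$ is
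\[\mathcal R(C_n)=\P_{\mathsf H_0}(C_n)+\sup_{\P\in\mathsf H_1}\P(C_n^c)\,.\]
Our main result is the following.

\begin{theo}\label{thm}
Let $\beta^*$ be given by \eqref{bstar}.
\begin{enumerate}
\item[(i)] If $\beta<\beta^*$, then $\inf_{C_n}\mathcal R(C_n)\to1$, even if $H$, $\sigma$, $k$, $N$ and $r$ are known. This remains true if only the volatility, or only the Hurst exponent, is allowed to change.
\item[(ii)] There is one sequence of critical regions $C_n$, depending on the observations only, such that $\mathcal R(C_n)\to0$ whenever $\beta>\beta^*$ and $(H,r)\ne(1/2,0)$.
\end{enumerate}
\end{theo}

For $(H,r)=(1/2,0)$, the alternative contains the null hypothesis, so the exception is necessary. We prove (i) here and (ii) in Section \ref{sec:4}.

Let $K=\lfloor n/(10k)\rfloor-1$. For $1\le i\le K$, let $\mathcal G_i$ be the group of all intervals $(a,b]$ with
\[a-10ik\in[0,k/4]\,,\qquad b-10ik\in[3k/2,7k/4]\,.\]
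Give each interval a change $\delta$, in any prescribed direction, with equality in \eqref{energy}. By Lemma \ref{lem:int}(c),
\begin{equation}\label{Enorm}
\|E_I\|\to0\,,\qquad\tfrac14\|E_I\|_2^2=(r+o(1))\log n\,.
\end{equation}
Let $Z_i$ be the average of $L_I$ over $I\in\mathcal G_i$. Expectations in this section are under $\mathsf H_0$. The first of two lemmas deals with the dependence between scales.

\begin{lem}\label{lem:moment}
For $1<q<\bar q$, uniformly in $i$,
\[\E Z_i^q\le n^{\,rq(q-1)+2(1-\gamma)(\Lambda(q)-q+1)_++o(1)}\,.\]
\end{lem}

\begin{proof}
Put $\nu=q-1\in(0,1)$. It suffices to bound $\E[L_IZ_i^\nu]$ for every $I=(a,b]\in\mathcal G_i$. Partition $\mathcal G_i$ into the $O(\log^2n)$ classes
\[\mathcal A=\big\{I'=(a',b']:\ s_1\le1+|a-a'|<2s_1,\ s_2\le1+|b-b'|<2s_2\big\}\,,\]
where $s_1,s_2\le k$ are powers of two. Put $x=\log(k^2/(s_1s_2))$ and $x'=\log(s_1s_2)$. The class $\mathcal A$ makes up a fraction $O(e^{-x})$ of the group. Let $Z_{\mathcal A}$ be the average of $L_{I'}$ over $\mathcal A$. We show that
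\begin{equation}\label{class}
\log\E[L_IZ_{\mathcal A}^\nu]\le\Lambda(q)x+rq(q-1)\log n+o(\log n)\,.
\end{equation}
Since $z\mapsto z^\nu$ is subadditive and $0\le x\le2\log k$, this implies the lemma.

\emph{The common part of $I$ and $I'$.} Let $R=\log n$. For $j=1,2$, let $\eta_j(\lambda)$ vanish for $|\lambda|\le R/s_j$, equal one for $|\lambda|\ge R^2/s_j$, and be linear in $\log|\lambda|$ in between. Set
\[F=\eta_1M_a\eta_1+\eta_2M_b\eta_2\,,\qquad V=\exp Q(M_I-F+E_I)\,.\]
Lemma \ref{lem:ends}(b) gives $F\simeq B_a(1,s_1)+B_b(1,s_2)$. So $V$ retains the parameter change and those scales on which $I$ and $I'$ look alike. By H\"older's inequality,
\begin{equation}\label{holder}
\E[L_IZ_{\mathcal A}^\nu]\le\max_{I'\in\mathcal A}\big(\E[L_IL_{I'}V^{\nu-1}]\big)^\nu\,\big(\E[L_IV^\nu]\big)^{1-\nu}\,.
\end{equation}
Up to the normalizations in \eqref{LR}, these two expectations are $\exp\Psi(U_1+\nu E_I+E_{I'})$ and $\exp\Psi(U_2+qE_I)$, where
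\[U_1=\nu M_I+M_{I'}+(1-\nu)F\,,\qquad U_2=qM_I-\nu F\,.\]

\emph{Integrability.} We claim that, along any sequence of choices of $I$ and $I'$,
\begin{equation}\label{Unorm}
\limsup\|U_j\|\le q\rho<1\,,\qquad j=1,2\,.
\end{equation}
Since $\eta_j$ is even, the kernel of its commutator with $P_\theta$ gives
\[\|[\eta_j,P_\theta]\|_2^2\le C\iint_{\R^2}\frac{(\eta_j(e^z)-\eta_j(e^{z'}))^2}{\sinh^2((z-z')/2)}\,dz\,dz'\le\frac C{\log R}\,.\]
By \eqref{half}, $\|[\eta_j,M_\theta]\|\to0$ for all $\theta$. By Lemma \ref{lem:ends}(a), the following operators tend to zero in norm when multiplied by $\eta_1$ or by $\eta_2$:
\begin{equation}\label{rel}
M_I-M_a-M_b\,,\quad M_{I'}-M_{a'}-M_{b'}\,,\quad M_\theta M_{\theta'}\ \ \big(\theta\in\{a,a'\},\ \theta'\in\{b,b'\}\big)\,.
\end{equation}
In particular, the $\eta_j$ also commute asymptotically with $M_I$ and $M_{I'}$. The same lemma gives $M_aM_{a'}\eta_1\to0$ and $M_bM_{b'}\eta_2\to0$. Here we use that $\eta_j=0$ unless $s_j\ge R/\pi$.

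Consider the unital $C^*$-algebra generated by the two sequences $\eta_j$ and the six sequences $M_\bullet$, modulo null sequences. Its norm is $\limsup\|\cdot\|$, and $\eta_1,\eta_2$ are central. It suffices to prove \eqref{Unorm} in each irreducible representation. There, by Schur's lemma, $\eta_1,\eta_2$ are numbers in $[0,1]$. If both vanish, the claim follows from Lemma \ref{lem:norm}. Otherwise all elements in \eqref{rel} vanish. Then $U_1$ is the sum of
\[\big(\nu+(1-\nu)\eta_1^2\big)M_a+M_{a'}\quad\text{and}\quad\big(\nu+(1-\nu)\eta_2^2\big)M_b+M_{b'}\,,\]
and these two have product zero. The first has norm at most $q\rho$ if $\eta_1=0$. It has norm at most $\rho$ if $\eta_1>0$, since then $M_aM_{a'}=0$. The same applies to the second. Likewise, $U_2=(q-\nu\eta_1^2)M_a+(q-\nu\eta_2^2)M_b$ has norm at most $q\rho$. This proves \eqref{Unorm}.

\emph{Evaluation.} By Lemma \ref{lem:ends}(b),(c),
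\begin{align*}
U_2&\simeq qB_a(s_1,k)+qB_b(s_2,k)+B_a(1,s_1)+B_b(1,s_2)\,,\\
U_1&\simeq U_2+B_{a'}(1,s_1)+B_{b'}(1,s_2)\,.
\end{align*}
Proposition \ref{prop:szego} and \eqref{Enorm} give, up to $o(\log n)$,
\begin{align*}
\Psi(U_1+\nu E_I+E_{I'})&\le G(q)x+2G(1)x'+q^2r\log n\,,\\
\Psi(U_2+qE_I)&=G(q)x+G(1)x'+q^2r\log n\,,\\
\Psi(M_I+E_I)=\Psi(M_{I'}+E_{I'})&=G(1)(x+x')+r\log n\,.
\end{align*}
We insert these in \eqref{holder}. The terms with $x'$ cancel, and we obtain \eqref{class}.
\end{proof}

The second lemma shows that, despite the long memory, the $Z_i$ obey the usual bound for averages of independent variables, up to a factor $n^{o(1)}$.

\begin{lem}\label{lem:average}
Let $\bar L=K^{-1}\sum_{i=1}^KZ_i$ and $1<q<\bar q$. Then
\[\E|\bar L-1|\le n^{o(1)}K^{1/q-1}\max_i(\E Z_i^q)^{1/q}\,.\]
\end{lem}

\begin{proof}
The operators $T_I=M_I+E_I$ have finite rank. So $\bar L$ is a smooth, even function of a finite-dimensional standard Gaussian vector, again denoted by $W$. We use the Maurey--Pisier inequality \citep{Pis}: a smooth function $F$ with values in a Euclidean space satisfies $\E|F(W)-\E F(W)|\le\frac\pi2\E\|\nabla F(W)\|_2$. We apply it to $\bar L$ and then to $\nabla\bar L$, which has mean zero. This gives
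\begin{equation}\label{poinc}
\E|\bar L-1|\le\frac{\pi^2}4\,\E\|\nabla^2\bar L\|_2\,,\qquad\text{where}\quad\nabla^2L_I=L_I\,(T_IW\otimes T_IW+T_I)\,.
\end{equation}

For disjoint intervals,
\[T_IT_{I'}=\Pi_I'\Pi'_{I'}+(\Pi_I-E_I)(\Pi_{I'}-E_{I'})\,,\qquad E_I=\Pi_IE_I\Pi_I\,.\]
For all intervals, $\|T_I\|_2^2=O(\log n)$. Put $\varrho_j=(1+|j|)^{2|d|-1}$. For $I\in\mathcal G_i$ and $I'\in\mathcal G_j$, Lemma \ref{lem:int}(b) therefore yields
\[\|T_IT_{I'}\|_1\le C\varrho_{i-j}\log n\,,\qquad|\tr T_IT_{I'}|\le C\varrho_{i-j}^2\log n\,.\]
The square arises because, by cyclicity, each product of two distant projections occurs twice in the trace.

Let $\Xi$ be the maximum of $\log n+|\langle T_IW,T_{I'}W\rangle|/\varrho_{i-j}$ over all pairs. Each of these at most $n^4$ variables has $L^p$-norm at most $C_p\log n$, for every $p$. Hence every fixed moment of $\Xi$ is $n^{o(1)}$. Expanding the squared norms of the two parts of the Hessian gives
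\[\|\nabla^2\bar L\|_2^2\le\frac{C\,\Xi^2}{K^2}\sum_{i,j}\varrho_{i-j}^2Z_iZ_j\le\frac{C\,\Xi^2}{K^2}\,\|\varrho^2\|_{\ell^{q'/2}}\Big(\sum_iZ_i^q\Big)^{2/q},\]
by Young's inequality, where $q'=q/(q-1)$. The norm of $\varrho^2$ is finite if $(1-2|d|)q'>1$, that is, if $2|d|q<1$. This holds because $2|d|\le\sin\pi|d|=\rho$. H\"older's inequality in \eqref{poinc} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(i)]
Let $\mathsf K$ be the following Markov kernel on $\R^n$. It picks an interval uniformly from $\bigcup_i\mathcal G_i$ and overwrites it with independent increments having the associated parameter. Let $\P$ be the null law. For the two-sided sequence, one such step has likelihood ratio $\bar L$. Restrictions and Markov kernels contract total variation, so
\[\|\P\mathsf K^N-\P\|_{TV}\le\sum_{j=0}^{N-1}\|(\P\mathsf K-\P)\mathsf K^j\|_{TV}\le N\,\E|\bar L-1|\,.\]
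By continuity, there is a $q\in(1,\bar q)$ at which the expression in braces in \eqref{bstar} exceeds $\beta$. For this $q$, Lemmas \ref{lem:moment} and \ref{lem:average} show that the right-hand side tends to zero.

Since $\beta<\beta^*\le\gamma/2$, the $N$ intervals fall into distinct groups with probability $1-O(N^2/K)\to1$. Conditionally on this event, the law of the data is a mixture of laws in $\mathsf H_1$. This proves (i).
\end{proof}

\section{A test attaining the boundary}\label{sec:4}

Our test counts the blocks of observations in which a local quadratic statistic is large. We first construct it for given $(H,\gamma,\beta,r)$ as in Theorem \ref{thm}(ii). Then we estimate $\vartheta$ and remove the dependence on the other quantities. For the last step, we allow episodes with lengths in $[k,4k]$ throughout this section. Put $\alpha=\max(1/2,2d)<1$.

The test has two tuning parameters. The number $v$ sets the resolution at which we search for endpoints, and $q$ sets the threshold. Define
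\begin{gather*}
\Phi(q)=vG(q)+rq^2\,,\\
m_0=\gamma+v+\Phi(q)-q\Phi'(q)\,,\qquad m_1=\beta+\Phi(q)-\Phi(1)-(q-1)\Phi'(q)\,.
\end{gather*}
Roughly, the count will have mean at most $n^{m_0}$ under $\mathsf H_0$, and the episodes will add at least $n^{m_1}$.

\begin{lem}\label{lem:tuning}
There are $0<v<2(1-\gamma)$ and $1\le q<1/\rho$ such that
\begin{equation}\label{gap}
m_1>\max\{0,\ \alpha m_0,\ m_0+\beta-\gamma,\ m_0-\gamma/2\}\,.
\end{equation}
\end{lem}

\begin{proof}
Put $\beta_v(q)=\gamma(1-1/q)-r(q-1)-v(\Lambda(q)-q+1)/q$. Direct calculation gives
\begin{equation}\label{ident}
m_1-(1-1/q)m_0=\beta-\beta_v(q)\,,\qquad m_1-(m_0+\beta-\gamma)=\Phi'(q)-\Phi(1)-v\,.
\end{equation}
The function $q(\beta-\beta_v(q))$ is convex in $q\in[1,\bar q]$ and affine in $v\in[0,2(1-\gamma)]$. Since $\beta>\beta^*$, its maximum over $v$ is positive for each $q$. The minimax theorem gives one $v$ with $\beta>\beta_v(q)$ on all of $[1,\bar q]$. By continuity, we may take $v$ in the open interval. If $\rho\le1/2$, then $\Lambda(2)\le1/8$, and so $\Lambda(q)\le q-1$ on $[1,2]$. In that case every sufficiently small $v>0$ will do.

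If $m_0\le0$ at $q=1$, take $q=1$, where $m_1=\beta>0$. If $m_0=0$ at some $q\le\bar q$ with $q<1/\rho$, take this $q$ and use \eqref{ident}. For $\rho\ge1/2$, one of these cases occurs, because $G'(q)\to\infty$ as $q\uparrow1/\rho$.

Let $\rho<1/2$, so that $\alpha=1/2$. If $r>0$, take $v$ so small that also $\Phi'(2)-\Phi(1)>v$. If neither case above occurs, then $m_0>0$ at $q=2$. There, \eqref{ident} gives $m_1>m_0/2$ and $m_1>m_0+\beta-\gamma$. As $m_1\le\beta$ by convexity, we get $m_0<\gamma$, and thus $m_0-\gamma/2<m_0/2$.

Finally, if $r=0$ and $0<\rho<1/2$, then $\beta>\gamma/2$. Choose $q<1/\rho$ with $G'(q)-G(1)>1$. Then $m_1>m_0+\beta-\gamma$ for every $v>0$. The other inequalities hold for small $v$, since $(m_0,m_1)\to(\gamma,\beta)$ as $v\to0$.
\end{proof}

Choose $\tau<\Phi'(q)$ so close to $\Phi'(q)$ that \eqref{gap} remains true after redefining $m_0=\gamma+v+\Phi(q)-q\tau$. Then choose $\zeta$ and $w$ with
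\begin{equation}\label{choice}
0<\zeta<\min(\gamma/2,\gamma-\beta)\,,\qquad\max\{0,\alpha m_0,m_0-\zeta\}<w<m_1\,.
\end{equation}

Let $s=\lceil kn^{-v/2}\rceil$. A \emph{candidate} consists of an interval and a direction of change. The interval $I_0=(a_0,b_0]$ has endpoints in $s\Z$ and length in $[k/2,4k]$, and its window $J=(a_0-k,b_0+k]$ lies in $(0,n]$. The vector $\delta_0$ is one of $\lceil\log n\rceil$ equally spaced points on the ellipse $\frac12|I_0|\delta_0^\top\mathcal I\delta_0=r\log n$. To each candidate we attach the operator
\begin{equation}\label{stat}
T=\Pi_J(1-\chi_{1/s})M_{I_0}(1-\chi_{1/s})\Pi_J+D_{I_0}(\delta_0)\,.
\end{equation}
Up to a constant, $Q(T)$ is a quadratic form in the standardized observations $e^{-\vartheta_2}\xi_j$, $j\in J$. Let $Y_i$ indicate the event that $Q(T)>\tau\log n$ for some candidate with $a_0\in(ik,(i+1)k]$. The count is
\[S(\vartheta)=\sum_iY_i\,,\]
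and $\mu(\vartheta)$ denotes its expectation under the null hypothesis with parameter $\vartheta$.

\begin{lem}\label{lem:tails}
Under $\mathsf H_0$, $\E Y_i\le n^{m_0-\gamma+o(1)}$ uniformly in $i$. Under $\mathsf H_1$, suppose that $k\max_i|\delta_i|^2=O(\log n)$. Then there are $N$ distinct indices $i$ with $\E Y_i\ge n^{m_1-\beta-o(1)}$. This remains true if \eqref{energy} holds only with $r-o(1)$.
\end{lem}

\begin{proof}
By Lemmas \ref{lem:norm}--\ref{lem:ends}, $\|T\|\le\rho+o(1)$ and
\[T\simeq B_{a_0}(s,k)+B_{b_0}(s,k)+D_{I_0}(\delta_0)\,.\]
Proposition \ref{prop:szego} gives $\Psi(qT)=(\Phi(q)+o(1))\log n$. A block has at most $n^{v+o(1)}$ candidates, so the first claim follows from Markov's inequality.

Consider an episode $I=(a,b]$ with change $\delta$. Passing to subsequences, we may assume $\frac12|I|\delta^\top\mathcal I\delta/\log n\to\tilde r\ge r$. Take the largest candidate interval $I_0\subset I$, and the $\delta_0$ closest in direction to $\delta$. Different episodes lead to different blocks. The window $J$ meets no other episode, so the law of $Q(T)$ is its law under the density $L_I$. By Lemma \ref{lem:ends}, for fixed $z$,
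\[M_I+E_I+zT\simeq\sum_{\theta\in\{a,b\}}\big(B_\theta(1,s)+(1+z)B_\theta(s,k)\big)+D_I(\delta)+zD_{I_0}(\delta_0)\,.\]
Since $\Pi_{I_0}D_I(\delta)\Pi_{I_0}=D_{I_0}(\delta)$, Lemma \ref{lem:int}(c) gives $\tr D_I(\delta)D_{I_0}(\delta_0)=(4\sqrt{r\tilde r}+o(1))\log n$. For $|z|<1/\rho-1$, Proposition \ref{prop:szego} now shows that
\[\frac{\log\E_{\mathsf H_1}e^{zQ(T)}}{\log n}\longrightarrow\Phi(1+z)-\Phi(1)+cz\,,\qquad c=2(\sqrt{r\tilde r}-r)\ge0\,.\]
The limit is differentiable at $z=q-1$. Under the law tilted by $e^{(q-1)Q(T)}$, Chernoff's bound therefore gives $Q(T)/\log n\to\Phi'(q)+c>\tau$ in probability. Undoing the tilt,
\[\P_{\mathsf H_1}\big(Q(T)>\tau\log n\big)\ge n^{\Phi(q)-\Phi(1)-(q-1)\Phi'(q)-o(1)}\,.\qedhere\]
\end{proof}

\begin{lem}\label{lem:var}
Let $S$ be a sum of at most $n$ indicators $Y_i$, where $Y_i$ is an even function of the observations in $((i-1)k,(i+6)k]$. Under $\mathsf H_0$ and under $\mathsf H_1$,
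\[\Var S\le n^{o(1)}(1+\E S)^{2\alpha}\,.\]
\end{lem}

\begin{proof}
The variable $Y_i$ is an even function of a Gaussian family, namely the increments of $B^H$ in its window together with the episodes meeting this window. If $|i-j|$ exceeds a constant, the families for $i$ and $j$ share no episode. By Lemma \ref{lem:int}(b), their maximal correlation is $c_{ij}\le C(1+|i-j|)^{2d-1}$.

Let $Y_i^{(p)}$ be the component of $Y_i$ in the $p$-th Wiener chaos, so that $Y_i^{(1)}=0$. We use two standard facts, see \citet{Jan}. First,
\[\big|\E Y_i^{(p)}Y_j^{(p)}\big|\le c_{ij}^p\|Y_i^{(p)}\|_{L^2}\|Y_j^{(p)}\|_{L^2}\,.\]
Second, hypercontractivity and duality give, for each $\epsilon\in(0,1/2)$,
\[\|Y_i^{(p)}\|_{L^2}\le C_{p,\epsilon}(\E Y_i)^{1-\epsilon}\le C_{p,\epsilon}\,n^{2\epsilon}y_i\,,\qquad y_i=\E Y_i+n^{-2}\,.\]
Fix $p_0$ with $p_0(1-2d)>1$. The orders $p\ge p_0$ contribute at most $\sum_{i,j}c_{ij}^{p_0}(\E Y_i\,\E Y_j)^{1/2}\le C\,\E S$. The orders $2\le p<p_0$ contribute at most $n^{o(1)}\sum_{i,j}c_{ij}^2y_iy_j$. As $y_j\le2$ and $\sum_jy_j\le1+\E S$, rearrangement gives
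\[\sum_jc_{ij}^2y_j\le C(1+\E S)^{(4d-1)_+}\log n\,.\]
Summing over $i$ with weights $y_i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(ii)]
\emph{Step 1: Large changes.} We use the quadratic variation estimator of \citet{IL}. On a stretch of $\ell$ observations, let $V_p$ be the average of $(X_{(j+p)/n}-2X_{j/n}+X_{(j-p)/n})^2$, for $p=1,2$. For an fBm, $\E V_p=p^{2H}(4-4^H)e^{2\vartheta_2}$. Estimate $\vartheta$ by solving these two equations, with a default value if there is no solution. Second-order increments have a bounded spectral density. The exponential inequality for Gaussian quadratic forms thus shows, for $\ell\ge n^c$, that
\begin{equation}\label{pilot}
\text{the error exceeds $C\sqrt{\log n/\ell}$ with probability at most $n^{-3}$}\,.
\end{equation}

We reject at once if the estimates from some two stretches of length $k$ differ by more than $2C\sqrt{\log n/k}$. Under $\mathsf H_0$, this has probability $O(n^{-2})$. Under $\mathsf H_1$, the first stretch is free of episodes, and each episode contains a stretch. Hence we reject with probability tending to one if $k\max_i|\delta_i|^2>C'\log n$, for a constant $C'$ depending on $\mathcal K$. From now on we may assume the opposite inequality.

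\emph{Step 2: Estimation of $\vartheta$.} Let $\hat\vartheta$ be the estimate from the whole sample. Relative to $e^{2\vartheta_2}$, one episode changes the sums of squares by a variable with $L^1$-norm $O(k|\delta_i|+\sqrt k)$. Under both hypotheses, therefore,
\[\sqrt k\,|\hat\vartheta-\vartheta|=O_\P\Big(\big(\sqrt{k/n}+Nk/n\big)\sqrt{\log n}\Big)=o_\P(n^{-\zeta})\,.\]
Round $\hat\vartheta$ to a nearest point $\bar\vartheta$ of the lattice $n^{-\zeta}k^{-1/2}\Z^2$. We reject if
\begin{equation}\label{reject}
S(\bar\vartheta)-\mu(\bar\vartheta)>n^w\,.
\end{equation}
With probability tending to one, $\bar\vartheta$ is one of a bounded number of lattice points $\vartheta'$ with $\sqrt k|\vartheta'-\vartheta|=O(n^{-\zeta})$. Under $\mathsf H_0$, this probability is at least $1-n^{-3}$ by \eqref{pilot}. It suffices to study \eqref{reject} at each such deterministic point.

On a window $J$ of length $7k$, the likelihood ratio between $\vartheta'$ and $\vartheta$ is $\exp(Q(E_J)-\Psi(E_J))$. Here $\|E_J\|_2=O(n^{-\zeta})$ by Lemma \ref{lem:int}(c). The ratio is thus $1+O(n^{-\zeta}\log^2n)$, outside an event whose probability under both laws is below every power of $n$. The episodes are independent of $B^H$. So replacing the background parameter $\vartheta'$ by $\vartheta$ changes each $\E Y_i$ by at most this factor, up to a negligible remainder. Moreover, \eqref{energy} holds relative to $\vartheta'$ with $r-o(1)$. We may thus apply Lemma \ref{lem:tails} at $\vartheta'$.

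\emph{Step 3: Level and power.} Lemma \ref{lem:tails} gives $\mu(\vartheta')\le n^{m_0+o(1)}$. Under $\mathsf H_0$,
\[|\E S(\vartheta')-\mu(\vartheta')|\le n^{m_0-\zeta+o(1)}\,.\]
By \eqref{choice}, Lemma \ref{lem:var} and Chebyshev's inequality, the probability of rejection is at most $n^{-c}$ for some $c>0$.

Under $\mathsf H_1$, only $O(N)$ windows meet an episode. The others have their null distribution. By Lemma \ref{lem:tails} and \eqref{choice},
\[\Delta:=\E S(\vartheta')-\mu(\vartheta')\ge n^{m_1-o(1)}-n^{m_0+\beta-\gamma+o(1)}-n^{m_0-\zeta+o(1)}\ge n^{m_1-o(1)}\,.\]
By Lemma \ref{lem:var}, the standard deviation of $S(\vartheta')$ is at most $n^{o(1)}(1+n^{\alpha m_0}+\Delta^\alpha)=o(\Delta)$. Since $w<m_1$, the power tends to one, uniformly over $\mathsf H_1$.

\emph{Step 4: One test for all parameters.} If $r>0$, carry out the construction with a slightly smaller value of $r$, which is possible since $\beta^*$ is continuous. The requirements \eqref{choice}, $\tau<\Phi'(q)$, $q\rho<1$ and $v<2(1-\gamma)$ are strict and depend continuously on $(H,\gamma,\beta)$. So the same tuning constants work uniformly on a relative neighborhood of $(H,\gamma,\beta,r)$. Fix an open box around this point whose closure lies in the neighborhood.

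Run the test for all powers of two $k$ such that $1-\log k/\log n$ lies in the $\gamma$-range of the box. Discard a run if the estimate of $H$ from the first $k$ observations is outside the $H$-range. Reject if one of the remaining runs rejects. There are $O(\log n)$ runs. By \eqref{pilot} and Step 3, the type I error tends to zero, uniformly in $\sigma$ and in $H$ from any compact subset of $(0,1)$. For parameters in the box, the power tends to one. Indeed, use the largest power of two not exceeding the true $k$; this is why we allowed lengths up to $4k$.

Countably many such boxes cover all parameters in (ii). Let $C_n$ be the event that one of the first $j_n$ of the corresponding tests rejects. Let $j_n\to\infty$ so slowly that the sum of their type I errors tends to zero, uniformly in $\sigma>0$ and $H\in[1/j_n,1-1/j_n]$. This sequence has the required property.
\end{proof}

\section{The phases of the boundary}\label{sec:5}

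We finally compare \eqref{bstar} with the classical boundary \eqref{idj}. Put $h=\min(H,1-H)$. Let $h_*\approx0.083$ be the unique root in $(0,1/2)$ of $9\cos\pi h=8+(1-2h)^2$, and let
\[\kappa=\Lambda'(1)=\frac{d\tan\pi d}{\pi}-\frac{d^2}2\,.\]

\begin{cor}\label{cor}
Let $0<\gamma<1$.
\begin{enumerate}
\item[(a)] We have $\beta^*=\beta^\circ$ for all $r$ if and only if $1/3\le H\le2/3$. Otherwise, $\beta^*<\beta^\circ$ for all $r<\gamma\rho^2$.
\item[(b)] If $h_*\le h<1/3$, then
\[\beta^*=\begin{cases}(1-\rho)(\gamma-r/\rho)\,,&r\le\gamma\rho^2\,,\\(\sqrt\gamma-\sqrt r)_+^2\,,&r>\gamma\rho^2\,.\end{cases}\]
\item[(c)] If $h<h_*$ and $r=0$, then $\beta^*<\gamma(1-\rho)$.
\item[(d)] We have $\beta^*=0$ if and only if $r+2(1-\gamma)(\kappa-1)_+\ge\gamma$.
\end{enumerate}
\end{cor}

\begin{proof}
The function $\Lambda$ is convex and $\Lambda(1)=0$. So the last term in \eqref{bstar} vanishes identically if and only if $\Lambda(\bar q)\le\bar q-1$. This holds for $\rho\le1/2$, that is, for $h\ge1/3$. For $\rho>1/2$, it reads $1/8-d^2/(2\rho)\le1/\rho-1$, or
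\[8+(1-2h)^2-9\cos\pi h\ge0\,.\]
The left-hand side is convex on $[0,1/2]$, vanishes at zero with negative slope, and is positive at $1/3$. The condition is therefore $h\ge h_*$.

The function maximized in \eqref{idj} is strictly concave, and increases up to $q=\sqrt{\gamma/r}$. Restricting it to $[1,\bar q]$ gives (a) and (b). For (c), note that $\gamma(1-1/q)<\gamma(1-\rho)$ for $q<1/\rho$, while the last term in \eqref{bstar} is nonzero at $q=1/\rho$. For (d), multiply the expression in braces in \eqref{bstar} by $q$. The result is concave, vanishes at $q=1$, and has right derivative $\gamma-r-2(1-\gamma)(\kappa-1)_+$ there.
\end{proof}

The case $r=0$ includes episodes with the same Hurst exponent and volatility as the rest of the path, so that only the memory is lost. For $h\ge h_*$ and $H\ne1/2$, the critical number of episodes is then
\[(n/k)^{\min(1/2,\;1-|\cos\pi H|)+o(1)}\,.\]
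The exponent is $0.5$, $0.412$, $0.191$ and $0.049$ for $H=0.4$, $0.3$, $0.2$ and $0.1$. For $h$ below approximately $0.042$, we have $\kappa>1$. Then $\beta^*=0$ even for $r=0$, provided that $\gamma\le2(\kappa-1)/(2\kappa-1)$.

All results concern polynomial exponents, and we do not treat the case $\beta=\beta^*$. The test is built to attain the boundary, and we make no claim about its performance in finite samples.

\end{document}
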